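# Recovering the small jumps of a Gamma-type Lévy subordinator from its large increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subordinator is observed at unit time steps, but an increment is recorded only if it exceeds a threshold $d$. Its Lévy density is that of an unknown Gamma process, modified in an unknown way on an interval $[a,b]$. The threshold may lie far above $b$, so that every jump affected by the modification is smaller than every observation. We show that the law of the recorded values nevertheless determines the whole Lévy measure, with Hölder stability. The effect is nonlinear: the linearised problem may carry no information about the modification at all. We prove polynomial upper and lower bounds for the minimax risk, whose exponents agree to leading order as $d\to\infty$. At every fixed non-Gamma process the two Gamma parameters are estimated at the rate $n^{-1/2+o(1)}$, however high the threshold. Finally, we obtain a polynomial posterior contraction rate for a piecewise linear prior.

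## 1. Introduction

In this paper we ask what the large increments of a subordinator reveal about its small jumps. We work with the $\theta$-subordinators of Belomestny, Gugushvili, Schauer and Spreij (2019), which have no drift and Lévy measure

$$
\nu(dx)=\frac{\beta}{x}e^{-\alpha x-\theta(x)}\,dx,\qquad x>0. \tag{1.1}
$$

Those authors prove posterior consistency when $\beta$ is known, $\theta$ is supported in a known interval $[a,b]\subset(0,\infty)$, and all increments are observed. In their insurance application they point out that small losses tend to go unrecorded. There the reporting threshold acts on individual claims. We consider a threshold $d$ that acts on the total for each period, as in stop-loss reinsurance.

If $d>b$, no observation falls in the region where $\theta$ lives. This looks like a problem of analytic continuation, for which one expects logarithmic rates at best. We prove that the rates are polynomial. For $\theta$ of smoothness $s$ and any $d>a$, the minimax $L^2$ risk from $n$ recorded values lies, up to factors $n^{o(1)}$, between the values of

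$$
n^{-s/((2s+1)J+2\beta)} \tag{1.2}
$$

at

$$
J_*=\Big\lceil\frac da\Big\rceil+\Big\lceil\frac ba\Big\rceil-2
\qquad\text{and}\qquad
J^*=\frac{d+3b}{a}+2 .
$$

The usual rate for complete data is (1.2) with $J=1$. For high thresholds both $J_*$ and $J^*$ are asymptotic to $d/a$, the number of jumps of size $a$ that must fall in one period to cross the threshold.

### 1.1 Literature overview

Low frequency estimators of Lévy measures typically start from the empirical characteristic function of all increments. See Neumann and Reiß (2009), whose minimum distance principle we borrow, and Comte and Genon-Catalot (2010), where (1.2) appears with $J=1$. That function is not available here. At high frequency, increments in a set away from zero estimate the Lévy density on that same set; see Duval and Mariucci (2021) and Wang and Martin (2021). Our concern is the Lévy density outside the observed range, at a fixed sampling step.

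The closest earlier results are uniqueness theorems. Answering a question of Kolmogorov, Rossberg (1974) showed that the normal law is determined among infinitely divisible laws by its restriction to a half-line. Ibragimov (1977) extended this to laws whose characteristic function is analytic in a half-plane, and Ostrovskii (1985) studied related questions for convolution powers. For a right half-line, Ibragimov's hypothesis requires all positive exponential moments, so it excludes our model. We are not aware of a Hölder stability estimate or a statistical rate for the half-line problem.

Our proof adapts the classical proof of the theorem of Borel (1897) on sums of exponentials, in which one eliminates the exponentials by a Wronskian and then bounds logarithmic derivatives. The main new ingredient is a quantitative form of this argument, Lemma A.1, whose exponent is sharp to leading order in $d$.

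### 1.2 Structure of the paper

Section 2 describes the problem and our approach. Section 3 proves the stability estimates, and Section 4 the bounds on the risk. Section 5 treats the posterior, and Section 6 lists what remains open. Technical results are proved in Appendices A and B.

## 2. Statistical problem and approach

### 2.1 Statistical problem

Let $X$ be a driftless subordinator with Lévy measure (1.1), and put $\vartheta=(\alpha,\beta,\theta)$ and $Z=X_1$. A different sampling step would only rescale $\beta$. We observe independent variables $Y_1,\dots,Y_n$ with law

$$
\mathbb Q_\vartheta=\mathbb P_\vartheta(Z\in\cdot\mid Z>d).
$$

The number of unrecorded periods need not be known. The constants $0<a<b$ and $d>a$ are fixed and known.

**Condition 1.** The function $\theta$ is measurable, vanishes outside $[a,b]$, and satisfies $\|\theta\|_\infty\le\bar\theta$, where $\bar\theta>0$. The parameters $\alpha$ and $\beta$ belong to nondegenerate compact intervals $[\underline\alpha,\overline\alpha]$ and $[\underline\beta,\overline\beta]$ in $(0,\infty)$.

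**Condition 2.** For given $s,L>0$, the Hölder norm satisfies $\|\theta\|_{C^s(\mathbb R)}\le L$.

Let $\Theta$ be the set defined by Condition 1, and $\Theta_s$ the set defined by both conditions. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on these sets, on $d$ and on the auxiliary exponents we choose. Unless stated otherwise, they do not depend on $\vartheta$ or $n$.

Uniformly on $\Theta$ we have $\mathbb E e^{\underline\alpha Z/2}\lesssim1$. We also have $\mathbb P(Z>d)\gtrsim1$, because one jump larger than $b\vee d$ suffices. We compare recorded laws through

$$
\mathcal D(\vartheta_1,\vartheta_2)=\max_{l=0,1,2}\ \sup_{u\in\mathbb R}\Big|\int z^le^{iuz}(\mathbb Q_{\vartheta_1}-\mathbb Q_{\vartheta_2})(dz)\Big| .
$$

By the Cauchy–Schwarz inequality, $\mathcal D$ is at most a constant times the Hellinger distance between the two laws.

### 2.2 Gamma processes and the failure of linearisation

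Write

$$
k(x)=\beta e^{-\alpha x-\theta(x)}=\beta e^{-\alpha x}+g(x),\qquad v(x)=g(x)/x .
$$

The functions $g$ and $v$ are bounded and supported in $[a,b]$. If $p_0$ is the Gamma density with shape $\beta$ and rate $\alpha$, then $Z$ has density

$$
p=e^{-\int v}\sum_{l\ge0}\frac{p_0*v^{*l}}{l!}. \tag{2.1}
$$

When $d>b$, the linear term acts on $(d,\infty)$ through the analytic kernel $p_0(z-x)$, so it is infinitely smoothing. When moreover $\beta=1$, this term is a multiple of $p_0$ on $(d,\infty)$. The derivative of $\theta\mapsto\mathbb Q_\vartheta$ at $\theta=0$ then vanishes in every direction. A polynomial rate must therefore come from the higher terms of (2.1).

### 2.3 Transforms

We write $\lambda=\sigma+iu$ and call $\int e^{\lambda x}\mu(dx)$ the transform of $\mu$. Let $G$ and $M$ be the transforms of $g$ and $p$. The Lévy–Khintchine formula gives

$$
M'=AM,\qquad A(\lambda)=\frac{\beta}{\alpha-\lambda}+G(\lambda),\qquad \sigma<\alpha, \tag{2.2}
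$$

where $A$ is the transform of $k$. For $\sigma\le0$,

$$
|M(\lambda)|\asymp(1+|\lambda|)^{-\beta},\qquad |G(\lambda)|\lesssim e^{a\sigma}. \tag{2.3}
$$

We say that an entire function $f$ has *type* $\tau$ if $|f(\lambda)|e^{-\tau\sigma^+}$ is bounded. The maximum principle for bounded functions in a half-plane then gives, for every real $\sigma_0$,

$$
|f(\lambda)|\le e^{\tau(\sigma-\sigma_0)^+}\sup_{\operatorname{Re}\zeta=\sigma_0}|f(\zeta)|. \tag{2.4}
$$

Now take $\vartheta_1,\vartheta_2\in\Theta$ and a number $\varepsilon\in(0,1)$ with $\varepsilon\ge\mathcal D(\vartheta_1,\vartheta_2)$. Put $F_j=M_j/\mathbb P_{\vartheta_j}(Z>d)$. Splitting the integrals at $d$, we obtain

$$
F_1-F_2=H+R, \tag{2.5}
$$

where $H$ has type $d$ and $R$ is the transform of $\mathbb Q_{\vartheta_1}-\mathbb Q_{\vartheta_2}$. By the maximum principle, $R$, $R'$ and $R''$ are bounded by $\varepsilon$ for $\sigma\le0$.

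Finally, let $\Delta=|\alpha_1-\alpha_2|+|\beta_1-\beta_2|$ and

$$
B=A_1-A_2=B_0+G_1-G_2,\qquad B_0(\lambda)=\frac{c_0-c_1\lambda}{(\alpha_1-\lambda)(\alpha_2-\lambda)}. \tag{2.6}
$$

Here $c_0=\beta_1\alpha_2-\beta_2\alpha_1$ and $c_1=\beta_1-\beta_2$, so that $|c_0|+|c_1|\asymp\Delta$.

The idea is as follows. The functions $F_1,F_2$ solve a common linear differential equation of second order, and by (2.5) the unobserved part $H$ nearly solves it too. A function of exponential type can do so only where $B$ is small or both $G_j$ are small.

## 3. Stability

Our first main result shows in particular that $\mathbb Q_\vartheta$ determines $\nu$ under Condition 1 alone.

**Theorem 3.1.** *Let $J>J^*$. For all $\vartheta_1,\vartheta_2\in\Theta$, with $\mathcal D=\mathcal D(\vartheta_1,\vartheta_2)$,*

$$
|\alpha_1-\alpha_2|+|\beta_1-\beta_2|\lesssim\mathcal D^{1/J},\qquad
\sup_{x>0}\Big|\int_0^xy\,(\nu_1-\nu_2)(dy)\Big|\lesssim\mathcal D^{1/(J+\beta_1)}. \tag{3.1}
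$$

*If $\vartheta_1,\vartheta_2\in\Theta_s$, then also*

$$
\|\theta_1-\theta_2\|_2\lesssim\mathcal D^{\,2s/((2s+1)J+2\beta_1)}. \tag{3.2}
$$

The proof rests on the next proposition, which is proved in Appendix A. The weight $w$ is needed only for Theorem 3.3.

**Proposition 3.2.** *Let $m>(d+3b)/a$ and $\omega\in(0,1)$, and fix $\eta>0$ sufficiently small. Let $w$ be entire with $|w(\lambda)|\le e^{\eta\sigma^+}$, and let*

$$
\delta\ge\max\{\varepsilon,\ \sup_u|(wB)(iu)|\}.
$$

*Then, uniformly in $w$ and $\delta$,*

$$
|G_j|^m\,|wB|^2\,|M_j|\lesssim\delta^2(\varepsilon/\delta)^{1-\omega},\qquad \sigma\le0,\quad j=1,2 .
$$

*Proof of Theorem 3.1.* It suffices to prove the bounds with $\varepsilon$ in place of $\mathcal D$, for small $\varepsilon$. Fix $J'\in(J^*,J)$ and a small $\omega>0$. Apply Proposition 3.2 with $w=1$, $m=J'-2$ and $\delta$ a constant. By (2.3),

$$
\min\{|B|,\ |G_1|\vee|G_2|\}\lesssim\big(\varepsilon^{1-\omega}(1+|\lambda|)^{\beta_1\vee\beta_2}\big)^{1/J'},\qquad\sigma\le0. \tag{3.3}
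$$

*Step 1: the Gamma parameters.* Put $U=\varepsilon^{-\omega}$. Choose $t\in\{0,1\}$ with $|c_0+tc_1|\gtrsim\Delta$, and let $I=\{-t+iu:|u|\le U\}$. On $I$ we have $|B_0|\gtrsim\Delta/U^2$, and the left side of (3.3) is at most

$$
\gamma=C\varepsilon^{(1-\omega-\omega\overline\beta)/J'}.
$$

For small $\omega$ we have $U^2\gamma\lesssim\varepsilon^{1/J}$. It is therefore enough to prove $\Delta\lesssim U^2\gamma$.

The closed sets $\{|B|\le\gamma\}$ and $\{|G_1|\vee|G_2|\le\gamma\}$ cover $I$. If they meet in $I$, then $|B_0|\le3\gamma$ at that point and we are done. Otherwise, by connectedness, one of them contains $I$.

We use the following consequence of Parseval's formula on the line $\sigma=-t$. Suppose a signed measure $\mu$ on $[0,\infty)$ has total variation $O(1)$ and transform $O(U\gamma)$ on $I$. Then $\int\varphi\,d\mu=O(U\gamma)$, uniformly over $\varphi$ in a bounded subset of $C_c^\infty$. Indeed, the frequencies $|u|>U$ contribute $O(U^{-q})$ for every $q$.

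Suppose first that $|B|\le\gamma$ on $I$. Take $\mu(dx)=(k_1-k_2)(x)\,dx$ and $f_j(x)=\beta_je^{-\alpha_jx}$. For $\varphi$ supported in $(0,a)$ we obtain

$$
\Big|\int\varphi\,(f_1-f_2)\Big|\lesssim U\gamma. \tag{3.4}
$$

Suppose instead that $|G_1|\vee|G_2|\le\gamma$ on $I$. Integrating (2.2) along $I$ from $-t$ gives

$$
F_j(\lambda)=C_j(\alpha_j-\lambda)^{-\beta_j}+O(U\gamma),\qquad \lambda\in I,
$$

with positive $C_j\asymp1$. The main term is the transform of $f_j(x)=C_jx^{\beta_j-1}e^{-\alpha_jx}/\Gamma(\beta_j)$. Apply the Parseval bound to the two error terms and to $\mathbb Q_{\vartheta_1}-\mathbb Q_{\vartheta_2}$. This gives (3.4) for $\varphi$ supported in $(d,\infty)$.

In either case $\log(f_1/f_2)$ is a linear combination of $1$, $x$ and $\log x$. Its coefficient vector has norm $\Delta'$ with $\Delta\lesssim\Delta'\lesssim1$, and we may assume $\Delta'>0$. Fix a nonzero smooth bump $\chi\ge0$ supported in the relevant interval, and take $\varphi=\chi\log(f_1/f_2)/\Delta'$. By linear independence,

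$$
\int\varphi\,(f_1-f_2)\gtrsim\frac1{\Delta'}\int\chi\log^2(f_1/f_2)\gtrsim\Delta'.
$$

Hence $\Delta\lesssim U\gamma$, which proves the first bound in (3.1).

*Step 2: the function $\theta$.* Now let $U$ be a bounded positive power of $1/\varepsilon$. By Step 1, $U^{|\beta_1-\beta_2|}\lesssim1$. Thus (2.6) and (3.3) give

$$
|(G_1-G_2)(iu)|\lesssim(\varepsilon^{1-\omega}U^{\beta_1})^{1/J'}+\frac{\varepsilon^{1/J}}{1+|u|},\qquad|u|\le U. \tag{3.5}
$$

For $x\le b$, convolve $\mathbf 1_{[0,x]}$ with a Schwartz kernel of bandwidth $1/U$ whose Fourier transform is supported in $[-U,U]$. This changes the indicator by $O(1/U)$ in $L^1$. Since the $g_j$ are bounded,

$$
\Big|\int_0^x(g_1-g_2)\Big|\lesssim\frac1U+\int_{-U}^U\frac{|(G_1-G_2)(iu)|}{1+|u|}\,du .
$$

Take $U=\varepsilon^{-1/(J+\beta_1)}$. The first term in (3.5) is then $\varepsilon^{-\omega/J'}U^{-J/J'}$, so the last display is $O(1/U)$ for small $\omega$. Together with Step 1 this completes the proof of (3.1).

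On $\Theta_s$ the functions $g_j$ have compact support and bounded $C^s$ norm, so $\int_{|u|>U}|G_j(iu)|^2du\lesssim U^{-2s}$. Take $U=\varepsilon^{-2/((2s+1)J+2\beta_1)}$. Plancherel's theorem and (3.5) give, for small $\omega$,

$$
\|g_1-g_2\|_2^2\lesssim\varepsilon^{-2\omega/J'}U^{1-(2s+1)J/J'}+\varepsilon^{2/J}+U^{-2s}\lesssim U^{-2s}.
$$

Finally, $\|\theta_1-\theta_2\|_2\lesssim\|g_1-g_2\|_2+\Delta$, and (3.2) follows. ∎

The exponents in Theorem 3.1 deteriorate as $d$ grows. At any fixed non-Gamma process, the exponent for $\alpha$ and $\beta$ does not.

**Theorem 3.3.** *Let $\vartheta_1\in\Theta$ with $\|\theta_1\|_2>0$, and let $\omega_0\in(0,1)$. There is a constant $C(\vartheta_1,\omega_0)$ such that for all $\vartheta_2\in\Theta$,*

$$
|\alpha_1-\alpha_2|+|\beta_1-\beta_2|\le C(\vartheta_1,\omega_0)\,\mathcal D(\vartheta_1,\vartheta_2)^{1-\omega_0}.
$$

*Proof.* We may assume that $\varepsilon$ is small, depending on $\vartheta_1$. Fix $m>(d+3b)/a$, a small $\omega$, and $\eta\le\omega$ as in Proposition 3.2. Put

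$$
N=\lceil\log(1/\varepsilon)\rceil,\qquad w(\lambda)=\Big(\frac{e^{\eta\lambda/N}-1}{\eta\lambda/N}\Big)^N,\qquad U=\frac{2eN}{\eta}.
$$

The function $w$ is the transform of a probability measure on $[0,\eta]$, and $|w(iu)|\le\varepsilon$ for $|u|\ge U$. Let $\delta=\max\{\varepsilon,\sup_u|(wB)(iu)|\}$, so that $\delta\lesssim1$.

The function $G_1$ is bounded, analytic and not identically zero in the left half-plane. Hence $\log|G_1(iu)|/(1+u^2)$ is integrable, and $\int_{-U}^U\big|\log|G_1(iu)|\big|\,du=o(U^2)$. By Markov's inequality the set

$$
E=\{u\in[-U,U]:|G_1(iu)|^m<\varepsilon^\omega\}
$$

has measure $o(N)$. For $u\notin E$ we have

$$
|(wB)(iu)|^2\le\delta\varepsilon^{1-3\omega}.
$$

This follows from Proposition 3.2 and (2.3) when $|u|\le U$, and from the bound on $w$ otherwise.

Seen from any point of the line $\sigma=-\omega N$, the set $iE$ has harmonic measure at most $|E|/(\omega N)=o(1)$ in the left half-plane. The Poisson inequality for $\log|wB|$ therefore gives $|wB|^2\le\delta\varepsilon^{1-4\omega}$ on that line.

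Multiplication by the factor $\pi$ in (A.2) turns $wB$ into an entire function of type $b+3$, and $|\pi|\asymp1$ for $\sigma\le0$. Using (2.4) to return to the imaginary axis, we find $\delta^2\lesssim\delta\varepsilon^{1-(2b+10)\omega}$, that is,

$$
\delta\lesssim\varepsilon^{1-(2b+10)\omega}.
$$

For $t\in\{N/a,2N/a\}$ we have $|(wB)(-t)|\le\delta$, $w(-t)\ge e^{-\eta t}$ and $|G_j(-t)|\lesssim\varepsilon$. Hence $|B_0(-t)|\lesssim\delta\varepsilon^{-2\omega/a}$ at both points. Solving (2.6) for $c_0,c_1$ gives $\Delta\lesssim N^2\delta\varepsilon^{-2\omega/a}$. It remains to take $\omega$ small. ∎

## 4. Rates of estimation

### 4.1 Upper bound

Let $\hat\vartheta_n=(\hat\alpha_n,\hat\beta_n,\hat\theta_n)$ minimise, to within $1/n$, the criterion

$$
K_n(\vartheta)=\max_{l=0,1,2}\ \sup_{|u|\le n^{1/(s\wedge1)}}\Big|\frac1n\sum_{j=1}^nY_j^le^{iuY_j}-\int z^le^{iuz}\,\mathbb Q_\vartheta(dz)\Big|
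$$

over $\Theta_s$. Searching a countable dense subset gives a measurable choice.

**Theorem 4.1.** *Let $J>J^*$. Uniformly over $\vartheta\in\Theta_s$,*

$$
\mathbb E_\vartheta\|\hat\theta_n-\theta\|_2\lesssim n^{-s/((2s+1)J+2\beta)},\qquad
\mathbb E_\vartheta\big(|\hat\alpha_n-\alpha|+|\hat\beta_n-\beta|\big)\lesssim n^{-1/(2J)}.
$$

*At each fixed $\vartheta\in\Theta_s$ with $\theta\ne0$, the second expectation is $O(n^{-1/2+\omega})$ for every $\omega>0$.*

*Proof.* Restricting $u$ to a grid of mesh $1/n$ changes $\mathbb E_\vartheta K_n(\vartheta)$ by $O(1/n)$, since third moments are bounded. The grid has polynomial size. Symmetrisation and the maximal inequality for finitely many Rademacher sums therefore give $\mathbb E_\vartheta K_n(\vartheta)\lesssim\sqrt{\log n/n}$.

It remains to control the frequencies omitted from $K_n$. By (2.2), $zp(z)=(k*p)(z)$. With $k$ extended by zero,

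$$
\int(1+|x|)\,|k(x+t)-k(x)|\,dx\lesssim|t|^{s\wedge1},\qquad|t|\le1.
$$

Since $k*p$ is bounded and $\mathbb EZ\lesssim1$, the functions $z^lp(z)\mathbf 1_{z>d}$, $l\le2$, have $L^1$ modulus of continuity $O(|t|^{s\wedge1})$. Their Fourier transforms are thus $O(|u|^{-(s\wedge1)})$, uniformly on $\Theta_s$. It follows that

$$
\mathcal D(\vartheta,\hat\vartheta_n)\le2K_n(\vartheta)+O(1/n).
$$

Now apply Theorems 3.1 and 3.3 and Jensen's inequality. The logarithm is absorbed by using a slightly smaller $J$ or $\omega$. ∎

### 4.2 Lower bound

**Theorem 4.2.** *Fix $\alpha$ and $\beta$, and let $0<J<J_*$. For all large $n$,*

$$
\inf_{\tilde\theta_n}\ \sup_{\theta:\,(\alpha,\beta,\theta)\in\Theta_s}\mathbb E_\vartheta\|\tilde\theta_n-\theta\|_2\gtrsim n^{-s/((2s+1)J+2\beta)},
$$

*where the infimum is over all estimators.*

*Proof.* We perturb the Gamma Lévy density just to the right of $a$. Corrections near $2a,3a,\dots$ then cancel the first terms of (2.1) that would cross the threshold.

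*Step 1: the alternatives.* Put $\ell=\lceil d/a\rceil-1$ and $m=\lceil b/a\rceil-1$, so that $J_*=\ell+m$. Lemma B.1 provides complex polynomials $P$ and $S$, of degrees at most $m$ and $\ell$, with

$$
P(t)=t+O(t^2),\qquad e^{P(t)}=S(t)+O(t^{J_*}).
$$

Choose $a'\in(a,2a)$ with $\ell a'<d$ and $ma'<b$. Divide $[a,a']$ into $N$ cells of length $h$, and put $\Omega=N^{1+\eta}$ for a small fixed $\eta>0$. For a nonzero real $\psi\in C_c^\infty(0,1)$ and $\xi\in\{-1,1\}^N$, define

$$
f_\xi(x)=c\,\Omega^{-s}e^{i\Omega x}\sum_{j=0}^{N-1}\xi_j\,\psi\Big(\frac{x-a}h-j\Big),\qquad v_\xi=2\operatorname{Re}P[f_\xi].
$$

Here $P[f]$ is obtained from $P$ by replacing $t^l$ with $f^{*l}$. The function $v_\xi$ is supported in $[a,b]$, and $\|v_\xi\|_{C^s}\lesssim c$. For small $c$, adding $v_\xi$ to $\beta e^{-\alpha x}/x$ therefore defines a parameter $(\alpha,\beta,\theta_\xi)\in\Theta_s$.

Let $\xi$ be uniformly distributed. The subscript $0$ will refer to the Gamma process. Call a quantity *negligible* if it is $O(N^{-q})$ for every $q$, uniformly in $\xi$.

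*Step 2: the recorded laws are close.* Let $\Phi_+$ and $\Phi_-$ be the transforms of $f_\xi$ and $\bar f_\xi$, and $\hat\psi$ that of $\psi$. Then

$$
\Phi_+(\lambda)=c\,\Omega^{-s}h\,\hat\psi\big(h(\lambda+i\Omega)\big)\sum_j\xi_je^{(\lambda+i\Omega)(a+jh)},
$$

and $\Phi_-$ is given by the same formula with $-i\Omega$ in place of $i\Omega$. On the line $\sigma=3\alpha/4$, the rapid decay of $\hat\psi$ and Khintchine's inequality give, for every $q$,

$$
|\Phi_\pm|\lesssim(1+h|u\pm\Omega|)^{-q},\qquad
\mathbb E_\xi|\Phi_\pm|^{2J_*}\lesssim N^{-(2s+1)J_*}(1+h|u\pm\Omega|)^{-q}. \tag{4.1}
$$

Since $h\Omega\asymp N^\eta$, the integral $\int|\Phi_+\Phi_-|^2du$ is negligible.

Write $\bar P,\bar S$ for the polynomials with conjugated coefficients. For bounded complex $x,y$,

$$
e^{P(x)+\bar P(y)}=S(x)+\bar S(y)-1+O(|x|^{J_*}+|y|^{J_*}+|xy|).
$$

By (2.1), consequently,

$$
e^{\int v_\xi}p_\xi-p_0=2\operatorname{Re}\,p_0*(S-1)[f_\xi]+r_\xi, \tag{4.2}
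$$

where the transform of $r_\xi$ on this line is $M_0\cdot O(|\Phi_+|^{J_*}+|\Phi_-|^{J_*}+|\Phi_+\Phi_-|)$.

For $1\le l\le\ell$, the function $f_\xi^{*l}$ is supported in $[0,\ell a']$. For $z>d$ and $x\in[0,\ell a']$, each derivative of $p_0$ at $z-x$ is $O(p_0(z))$. Integrating by parts repeatedly against $e^{i\Omega x}$ in one convolution factor gains a factor $(h\Omega)^{-1}$ each time. On $(d,\infty)$, the first term on the right of (4.2) is therefore bounded by a negligible multiple of $p_0$.

For $r_\xi$, use $1/p_0(z)\lesssim e^{3\alpha z/2}$ on $(d,\infty)$, Plancherel's theorem and (4.1). Up to negligible terms,

$$
\mathbb E_\xi\int_d^\infty\frac{r_\xi^2}{p_0}
\lesssim N^{-(2s+1)J_*}\int\frac{(1+|u|)^{-2\beta}}{(1+h|u-\Omega|)^{q}}\,du
\lesssim N^{1-(2s+1)J_*-2\beta}.
$$

The function $W=e^{\int v_\xi}p_\xi/p_0$ is proportional to $d\mathbb Q_\xi/d\mathbb Q_0$, and its $\mathbb Q_0$-mean is bounded below. Thus $\chi^2(\mathbb Q_\xi,\mathbb Q_0)\lesssim\int(W-1)^2d\mathbb Q_0$, and

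$$
\mathbb E_\xi\,\chi^2(\mathbb Q_\xi,\mathbb Q_0)\lesssim N^{1-(2s+1)J_*-2\beta}. \tag{4.3}
$$

*Step 3: conclusion.* Take $N=\lceil Cn^{1/((2s+1)J_*+2\beta)}\rceil$. The mutual information between $\xi$ and the sample is at most $n$ times the left side of (4.3). For large $C$ it is at most $N/100$. The signs are independent, so Fano's inequality, applied to each sign, shows that any estimator of $\xi$ makes at least $N/4$ errors on average.

On $[a,a']$ we have $v_\xi=2\operatorname{Re}f_\xi$, because $a'<2a$. Hence $\theta_\xi$ on the $j$th cell depends only on $\xi_j$. Its two possible forms are at squared $L^2$ distance $\gtrsim h\Omega^{-2s}$. Given $\tilde\theta_n$, choose the nearer form on each cell. If this produces $T\le N$ errors, then

$$
\|\tilde\theta_n-\theta_\xi\|_2\gtrsim\Omega^{-s}\sqrt{T/N}\ge\Omega^{-s}T/N.
$$

The risk is therefore at least a constant times $N^{-s(1+\eta)}$. Taking $\eta$ small proves the theorem. ∎

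By Theorems 4.1 and 4.2, the upper and lower exponents of the minimax risk at fixed $\beta$ are both

$$
\frac{s}{2s+1}\cdot\frac ad\,\big(1+O(1/d)\big),\qquad d\to\infty.
$$

Moreover, $J_*\to\infty$ as $a\downarrow0$ or $b\uparrow\infty$. No uniform polynomial rate survives if either support restriction in Condition 1 is removed.

## 5. Posterior contraction

We use the piecewise linear prior of Belomestny et al. (2019), with $\beta$ unknown. Divide $[a,b]$ into $N=\lceil n^\tau\rceil$ equal bins, where $0<\tau<1$. Set $\theta(x)=\rho_j+\theta_jx$ on the $j$th bin. The coefficients are uniform on $[-L,L]$, the parameters $\alpha,\beta$ are uniform on their intervals, and all are independent. Take $\bar\theta\ge L(1+b)$, so that this prior $\Pi_n$ lives on $\Theta$.

**Corollary 5.1.** *Let the true parameter $\vartheta^\circ$ belong to $\Theta_s$, and let*

$$
0<c<\frac{\min\{\tau(s\wedge1),\,1-\tau\}}{2(J^*+\beta^\circ)}.
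$$

*Then, in probability,*

$$
\Pi_n\Big(|\alpha-\alpha^\circ|+|\beta-\beta^\circ|+\sup_{x>0}\Big|\int_0^xy\,(\nu-\nu^\circ)(dy)\Big|>n^{-c}\ \Big|\ Y_1,\dots,Y_n\Big)\to0 .
$$

*Proof.* By (2.1), the total variation distance between two recorded laws is at most a constant times $\Delta$ plus the supremum distance between the two functions $\theta$. The same bound holds for the squared Hellinger distance. The support of $\Pi_n$ therefore has Hellinger entropy $O(N\log(1/\delta))$ at small radius $\delta$. Also, the Hellinger ball of radius $CN^{-(s\wedge1)/2}$ around the truth has prior mass at least $e^{-CN\log n}$.

The likelihood of a path on $[0,1]$ relative to the Gamma process with the same $\alpha,\beta$ is

$$
\exp\Big(-\sum_t\theta(X_t-X_{t-})-\int v\Big).
$$

At most $Z/a$ terms of the sum are nonzero. Hence $|\log(d\mathbb Q_{\vartheta^\circ}/d\mathbb Q_\vartheta)(z)|\lesssim1+z$, and a fixed positive power of this likelihood ratio has bounded $\mathbb Q_{\vartheta^\circ}$-mean. Under this moment condition, Theorem 5 of Wong and Shen (1995) bounds the first two moments of the log-likelihood ratio by $C\delta^2\log^2(1/\delta)$ on a Hellinger ball of small radius $\delta$.

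Put $\delta_n^2=(N^{-(s\wedge1)}+N/n)\log^3n$. For large $n$, the entropy at radius $\delta_n$ is at most $n\delta_n^2$. The set where both moments are at most $\delta_n^2$ has prior mass at least $e^{-n\delta_n^2}$. By Theorem 2.1 of Ghosal, Ghosh and van der Vaart (2000), these two facts imply Hellinger contraction at rate $\delta_n$. The claim follows from (3.1). ∎

## 6. Outlook

We have not determined the exact minimax exponent for a fixed threshold. The construction in Theorem 4.2 suggests that it depends on the arithmetic of $d/a$ and $b/a$. When $\theta$ need not vanish near zero, our lower bound excludes polynomial rates, but we do not know the correct slower rate.

We also make no claim that the estimator of Section 4 is easy to compute. A natural next step is to extend the Gamma bridge sampler of Belomestny et al. (2019) so that it imputes the unrecorded periods as well.

## Appendix A. Technical results for Section 3

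**Lemma A.1.** *Let $\eta>0$, let $K\ge1$ be an integer, and put $\kappa=d+3b+3\eta$. Let $\pi,\rho$ have type $\eta$, let $G,B$ have type $b+\eta$, and let $\Psi$ have type $d+b+\eta$. Assume that all five functions are bounded by $C_0$ on the imaginary axis, and that $|G|\le C_0e^{a\sigma}$ for $\sigma\le0$. Suppose that*

$$
E=\pi(B\Psi'-B'\Psi)-(\rho+G)B\Psi
$$

*is bounded by $C_0\varepsilon$ on the imaginary axis, where $0<\varepsilon\le1$. Then*

$$
|G|^{\kappa/a}|B\Psi|\le C\varepsilon^{\,1-\frac\kappa a(\frac1K+\frac\eta b)},\qquad\sigma\le0,
$$

*where $C$ depends only on $a,b,d,\eta,K,C_0$.*

*Proof.* By (2.4), each of the five functions is bounded by $C_0e^{\tau\sigma^+}$, where $\tau$ is its type. Differentiation preserves types, by Cauchy's estimate. Thus $E$ has type $\kappa$, and (2.4) gives $|E|\le C_0\varepsilon e^{\kappa\sigma^+}$ everywhere.

We would like to divide by $B\Psi$, but this function may have zeros. We therefore pass to maxima over small discs. Put

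$$
r=\tfrac12\varepsilon^{1/K},\qquad f^\sharp(\lambda)=\max_{|\zeta-\lambda|\le r}|f(\zeta)|.
$$

Fix $\lambda$ with $\sigma\ge0$. Let $f$ be one of $G,B,\Psi$, with type $\tau$, and let $T_f$ be its Taylor polynomial of degree $K$ at $\lambda$. Cauchy's estimates on the unit disc about $\lambda$ show that, on the disc of radius $r$,

$$
|f-T_f|\lesssim r\varepsilon e^{\tau\sigma},\qquad|f'-T_f'|\lesssim\varepsilon e^{\tau\sigma}.
$$

Polynomials of degree at most $K$ satisfy

$$
(T')^\sharp\le C_Kr^{-1}T^\sharp,\qquad T_1^\sharp T_2^\sharp T_3^\sharp\le C_K(T_1T_2T_3)^\sharp .
$$

Both inequalities follow by rescaling to the unit disc and using compactness in a finite-dimensional space. Hence

$$
(f')^\sharp\lesssim r^{-1}f^\sharp+\varepsilon e^{\tau\sigma},\qquad
G^\sharp B^\sharp\Psi^\sharp\lesssim(GB\Psi)^\sharp+\varepsilon e^{\kappa\sigma}.
$$

Substituting $GB\Psi=\pi(B\Psi'-B'\Psi)-\rho B\Psi-E$, we obtain

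$$
G^\sharp B^\sharp\Psi^\sharp\lesssim r^{-1}e^{\eta\sigma}B^\sharp\Psi^\sharp+\varepsilon e^{\kappa\sigma},\qquad\sigma\ge0. \tag{A.1}
$$

Define $W=\varepsilon^{-1}e^{-\kappa\sigma}B^\sharp\Psi^\sharp$ on the whole plane. For $\sigma\ge0$ we have $W\lesssim\varepsilon^{-1}e^{-b\sigma}$. Therefore $e^{b\sigma}\lesssim1/\varepsilon$ on $\{W\ge1\}$. Dividing (A.1) by $B^\sharp\Psi^\sharp$ gives

$$
|G|\le\Lambda:=C\varepsilon^{-1/K-\eta/b}\qquad\text{on }\{W\ge1\}\cap\{\sigma\ge0\}.
$$

For $\sigma\le0$ the bound $|G|\le\Lambda$ holds by assumption, once $C\ge C_0$.

Now consider

$$
V=\log W+\frac\kappa a\log\frac{|G|}{\Lambda}.
$$

This function is subharmonic, because $\log f^\sharp$ is an upper semicontinuous supremum of subharmonic functions. It is bounded above on the open set $\mathcal S=\{W>1\}$. For $\sigma\ge0$ this follows from the preceding bounds. For $\sigma\le0$, the decay of $|G|^{\kappa/a}$ cancels the factor $e^{-\kappa\sigma}$ in $W$.

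On $\partial\mathcal S$ we have $W=1$, so $V\le0$ there. As $\mathcal S$ lies in a half-plane, there is a point $\lambda_0$ at distance at least one from it. Apply the maximum principle to $V-t\log|\lambda-\lambda_0|$ and let $t\downarrow0$. This gives $V\le0$ on $\mathcal S$.

At points outside $\mathcal S$ with $\sigma\le0$, the inequality $V\le0$ is immediate. Thus, for all $\sigma\le0$,

$$
|G|^{\kappa/a}|B\Psi|\le\varepsilon e^{\kappa\sigma}\Lambda^{\kappa/a}\le\varepsilon\Lambda^{\kappa/a}. \qquad ∎
$$

*Proof of Proposition 3.2.* By symmetry take $j=1$. Put $\Psi=H'-A_2H$. By (2.2) and (2.5),

$$
\Psi=BF_1-(R'-A_2R),\qquad\sigma\le0 .
$$

To remove the poles at $\alpha_1$ and $\alpha_2$, let

$$
\pi(\lambda)=\big(1-e^{\eta(\lambda-\alpha_1)}\big)\big(1-e^{\eta(\lambda-\alpha_2)}\big). \tag{A.2}
$$

Then $|\pi|\asymp1$ for $\sigma\le0$. The functions $\pi$ and $\pi/(\alpha_j-\lambda)$ have type $2\eta$, because

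$$
\frac{1-e^{\eta(\lambda-\alpha)}}{\alpha-\lambda}=\int_0^\eta e^{x(\lambda-\alpha)}dx.
$$

Define

$$
\rho=\frac{\beta_1\pi}{\alpha_1-\lambda},\qquad\tilde G=\pi G_1,\qquad\tilde B=\frac{\pi wB}\delta,\qquad\tilde\Psi=\frac{\pi w\Psi}\delta .
$$

These functions are entire and have the types required in Lemma A.1, with $3\eta$ in place of $\eta$. For $\sigma\le0$, the difference $\tilde\Psi-\tilde BF_1$ and its derivative are $O(\varepsilon/\delta)$. By the choice of $\delta$, all four functions are $O(1)$ on the imaginary axis. So is $\tilde B'$, by (2.4) and Cauchy's estimate.

Since $\rho+\tilde G=\pi A_1$, the expression $E$ of Lemma A.1 equals

$$
\pi\big(\tilde B\tilde\Psi'-\tilde B'\tilde\Psi-A_1\tilde B\tilde\Psi\big).
$$

It is linear in $\tilde\Psi$. It vanishes when $\tilde\Psi$ is replaced by $\tilde BF_1$, because $F_1'=A_1F_1$. It is therefore $O(\varepsilon/\delta)$ on the imaginary axis.

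Apply Lemma A.1 with $\varepsilon/\delta$ in place of $\varepsilon$. Take $\eta$ small and $K$ large, so that $\kappa/a\le m$ and the loss in the exponent is at most $\omega$. Since $\tilde G$ is bounded for $\sigma\le0$, we obtain there

$$
|\tilde G|^m|\tilde B\tilde\Psi|\lesssim(\varepsilon/\delta)^{1-\omega}.
$$

Replacing $\tilde\Psi$ by $\tilde BF_1$ costs $O(\varepsilon/\delta)$. The proposition follows from $|\pi|\asymp1$ and $|F_1|\ge|M_1|$. ∎

## Appendix B. Technical lemma for Section 4

The Vandermonde argument below is the usual one for consecutive power sums; compare Conca, Krattenthaler and Watanabe (2009).

**Lemma B.1.** *For integers $\ell,m\ge1$ there are complex polynomials $P,S$, with $\deg P\le m$ and $\deg S\le\ell$, such that $P(t)=t+O(t^2)$ and $e^{P(t)}=S(t)+O(t^{\ell+m})$.*

*Proof.* For $x\in\mathbb C^\ell$ put $s_k(x)=\sum_ix_i^k$ and $S(t)=\prod_i(1-x_it)$. Then $\log S(t)=-\sum_{k\ge1}s_kt^k/k$. It suffices to find $x$ with

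$$
s_{m+1}(x)=\dots=s_{m+\ell-1}(x)=0,\qquad s_1(x)\ne0 .
$$

We can then rescale to get $s_1=-1$, and take for $P$ the Taylor polynomial of $\log S$ of degree $m$. For $\ell=1$ there are no equations to solve.

For $\ell\ge2$, let $\mathcal I$ be the ideal generated by these $\ell-1$ power sums, and let $\mathcal X$ be its zero set. Every nonzero point of $\mathcal X$ has $\ell$ distinct nonzero coordinates. Otherwise the multiplicities of its at most $\ell-1$ distinct nonzero values would solve a nonsingular homogeneous Vandermonde system.

The Jacobian of the equations thus has rank $\ell-1$ on $\mathcal X\setminus\{0\}$. Every component of $\mathcal X$ has dimension at least one, and hence exactly one. So $\mathcal I$ is a complete intersection whose Jacobian has full rank generically on each component. Such an ideal is radical (Eisenbud, 1995, Theorem 18.15).

If $s_1$ vanished on $\mathcal X$, the Nullstellensatz would give $s_1\in\mathcal I$. This is impossible, since the generators are homogeneous of degree at least two. ∎
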